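# Filtering with the Crowd: when does a larger budget stop helping?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CrowdScreen model, a deterministic strategy decides from the numbers of positive and negative answers whether to ask one more question. One minimizes the expected number of questions, subject to an error threshold τ and a budget of m questions per item. Groz, Levin, Meilijson and Milo observed that optimal strategies often leave part of their budget unused. We ask what happens when the budget is removed. Does the optimal deterministic strategy become unbounded, like Wald's sequential test, or does it set itself a deadline?

We prove that it sets itself a deadline for Lebesgue-almost every τ, provided the workers' error rates are *non-resonant*. This explicit condition holds in particular whenever the decision line has irrational slope. For ladder strategies, under the same condition, the thresholds at which an optimal strategy can ask more than n questions have measure $\exp(-\Omega(n^{1/12}))$. Hence, for fixed selectivity and fixed non-resonant error rates, an exactly optimal ladder can be computed with $2^{\mathrm{polylog}(1/\delta)}$ arithmetic operations, whatever the budget, for all thresholds outside a set of measure δ.

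**Keywords and phrases** CrowdSourcing, filtering, SPRT, truncation, deterministic strategies.

## 1 Introduction

### Budgets for Filtering

Suppose we ask the crowd which restaurants in a directory are still open. We know that 80% are, that a worker reports a closed restaurant as open with probability .25, and that the opposite mistake has probability .2. We want to meet a given error threshold with as few questions as possible on average.

The CrowdScreen framework [13] also requires a budget m that no single restaurant may exceed. How should we choose it? Classical theory suggests that no value is large enough. The sequential probability ratio test (SPRT) asks questions until the likelihood ratio leaves an interval, and it is optimal at its own error probabilities [14]. At high accuracy it can run arbitrarily long, and any deadline has a price.

### The Unused Budget

Groz et al. [6] give exact and heuristic algorithms for deterministic strategies. Their technical report records a surprise (Section 9.4): on random instances, the computed strategies usually stop well before the budget runs out.

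This could be a side effect of the deadline, since questions lose their value as it approaches. We ask whether it survives when there is no deadline at all. *With an unlimited budget, does the best deterministic strategy still ask only boundedly many questions?*

### Contributions

Our results concern strategies that depend only on the answer counts, as in [6, 13]. They assume non-resonant error rates (Section 2.1), a condition satisfied by almost every pair of rates, including the pair above.

In Section 3 we show that the answer is yes for almost every threshold. Beyond some budget, the set of optimal strategies therefore never changes again. This holds both for arbitrary deterministic strategies and for ladders, so we do not need the conjecture of [13] that optimal strategies are ladders. We also show that exceptional thresholds exist and that some condition on the rates is necessary.

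In Section 4 we prove, for ladders, a stretched exponential bound on the measure of thresholds that use a large budget. In Section 5 we derive an exact algorithm that detects when more budget is useless. Three technical proofs are deferred to Appendix A.

The argument runs as follows. The optimal cost is monotone in τ, hence differentiable almost everywhere. An unbounded strategy admits arbitrarily small modifications. If it is optimal at a point of differentiability, these force it to imitate an SPRT from some depth on. Such strategies are too few for their errors to fill a set of positive measure.

## 2 Preliminaries

### 2.1 Definitions

We fix a selectivity $0<s<1$ and error rates $0<e_0,e_1<1/2$. Implicit constants may depend on these three numbers only. An item has $V=1$ with probability $s$, and $V=0$ otherwise. Given $V$, the answers are independent and each is wrong with probability $e_V$.

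After $x$ negative and $y$ positive answers, the walk is at the point $v=(x,y)$, of *depth* $|v|=x+y$. The log-odds of $V=1$ are then
$$\ell(v)=\log\frac{s}{1-s}-\alpha x+\beta y,\qquad \alpha=\log\frac{1-e_0}{e_1},\quad \beta=\log\frac{1-e_1}{e_0}.$$
The point is *accepting* if $\ell\ge0$ and *rejecting* otherwise. Deciding there is wrong with probability $\mathrm{Err}(\ell)=1/(1+e^{|\ell|})$. The log-odds $\ell_t$ after $t$ answers form a Markov chain. We apply functions of $\ell$ directly to points.

**Strategies.** A *strategy* is a set $\sigma\subseteq\mathbb N^2$ of *continuing* points. The other points are *terminating*. If $T$ is the first time the walk is outside σ, the cost and error are
$$C(\sigma)=\mathbb E\,T,\qquad E(\sigma)=\mathbb E\,\mathrm{Err}(\ell_T),$$
with $\mathrm{Err}(\ell_\infty)=0$. Let $M(v)$ be the probability that the walk visits $v$ no later than $T$. The point is *reachable* if $M(v)>0$. We identify strategies that differ only at unreachable points. The *depth* of σ is the supremum of the depths of its reachable points, so a budget $m$ means depth at most $m$.

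A strategy is a *ladder* if the quadrant above and to the left of each terminating accepting point is terminating, and so is the quadrant below and to the right of each terminating rejecting point. These are the ladders of [6, 13], with the outer regions filled in and the two boundaries allowed never to meet. Ladders are closed under intersections and pointwise limits. In a ladder, a point lying between two continuing points of its own depth is continuing.

**The problem without a budget.** Let $\mathcal S$ be the class of all strategies or the class of ladders. For $\tau>0$, put
$$f(\tau)=\inf\{C(\sigma):\sigma\in\mathcal S,\ E(\sigma)\le\tau\}.$$
A strategy attaining the infimum is *optimal for* τ. Let $D(\tau)$ be the supremum of the depths of these strategies. For every budget $m\ge D(\tau)$, the problem with budget $m$ has exactly the same optimal strategies.

**Resonance.** The decision line $\ell=0$ has slope $\alpha/\beta$. Its *period* is $P=p_1+p_2$ if $\alpha/\beta=p_1/p_2$ in lowest terms, and $P=\infty$ if the slope is irrational. Chernoff's coefficient [4] is
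$$\rho=\min_{0\le\theta\le1}\big((1-e_0)^\theta e_1^{1-\theta}+e_0^\theta(1-e_1)^{1-\theta}\big)<1 .$$
The error rates are **non-resonant** if $\rho^P<1/4$, where $\rho^\infty=0$.

▶ **Example 1.** The rates $e_0=.25$, $e_1=.2$ of the introduction come from the running example of [6]. The slope $\log(15/4)/\log(16/5)$ is irrational, by unique factorization, so these rates are non-resonant. Equal rates have $P=2$ and are non-resonant when they are below $(2-\sqrt3)/4\approx.067$.

### 2.2 Truncation

The sequence $\mathrm{Err}(\ell_t)$ is a supermartingale, so stopping later never increases the error. From any initial log-odds, the inequality $\min(u,w)\le u^\theta w^{1-\theta}$ and Markov's inequality give
$$\mathbb E\,\mathrm{Err}(\ell_k)\le\rho^k,\qquad \Pr\big(\mathrm{Err}(\ell_k)\ge2^{-L}\big)\le2^L\rho^k. \tag{1}$$
In particular,
$$|E(\sigma)-E(\sigma')|\le\rho^n\quad\text{if }\sigma,\sigma'\text{ agree at all depths below }n. \tag{2}$$

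Let $\mathrm{Rect}_n$ be the set of points from which both decisions are still possible at depth $n$. This is the rectangular ladder of [6, Section 2.3]. It has depth at most $n$ and error at most $\rho^n$. Thus $f(2^{-L})=O(L)$ for $L\ge1$.

▶ **Lemma 2.** *Optimal strategies exist for every $\tau>0$. Suppose that they all have finite depth. If $\sigma_k\in\mathcal S$ satisfy $C(\sigma_k)\le f(\tau)$ and $\limsup E(\sigma_k)\le\tau$, then infinitely many $\sigma_k$ equal one and the same optimal strategy. In particular, $D(\tau)<\infty$.*

**Proof.** The class $\mathcal S$ is compact under pointwise convergence. The error is continuous by (2), and $C=\sum_t\Pr(T>t)$ is lower semicontinuous. This gives existence, and shows that a subsequence of $(\sigma_k)$ converges to an optimal strategy. That strategy has finitely many reachable points, so the subsequence eventually equals it. For the last claim, apply this to optimal strategies of increasing depth. ◀

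▶ **Lemma 3.** *Let σ be optimal for τ, with error $E$ and depth greater than $n$. Then $f(E)=f(\tau)$, and there is $0<d\le\rho^n$ with*
$$E\le\tau<E+d,\qquad f(E)-f(E+d)\ge2d.$$

**Proof.** We have $f(\tau)\le f(E)\le C(\sigma)=f(\tau)$. The strategy $\sigma\cap\mathrm{Rect}_n$ stops strictly earlier than σ with some probability $\mu>0$. It saves at least μ in cost and adds an error $d\le\min(\mu/2,\rho^n)$. Being cheaper than σ, it must exceed the threshold. ◀

### 2.3 Putting a Price on Errors

We recall the Bayesian problem [2, 14] of minimizing $C+\lambda E$, for a price $\lambda>0$. The *advantage* of continuing from log-odds $\ell$ is
$$g(\ell)=\sup_{T\ge1}\ \mathbb E_\ell\big[\lambda\,\mathrm{Err}(\ell)-\lambda\,\mathrm{Err}(\ell_T)-T\big],$$
where $T$ ranges over all stopping times that ask at least one question. Write $g^\pm=\max(\pm g,0)$. The optimal value is $U=\lambda\,\mathrm{Err}-g^+$, and Bellman's equation reads
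$$g(\ell)=\lambda\,\mathrm{Err}(\ell)-1-\mathbb E_\ell\,U(\ell_1). \tag{3}$$

The *regret* of a point is $g^-$ if it is continuing and $g^+$ if it is terminating. Summing (3) along the walk shows that, from any starting point, a strategy of finite cost satisfies
$$C+\lambda E=U+\mathbb E[\text{total regret of the visited points}]. \tag{4}$$

▶ **Lemma 4.** *Let $L\ge1$ and $\lambda\le2^L$. For $\eta>0$, put $\kappa(\eta)=2/(1+e^\eta)<1$.*

*(a) We have $-1\le g\le\lambda\,\mathrm{Err}-1$ and $U=O(L)$.*

*(b) On each side of 0, $g$ is nonincreasing in $|\ell|$. If $\ell,\ell'$ are on the same side and $|\ell'|\ge|\ell|+\eta$, then $1+g(\ell')\le\kappa(\eta)(1+g(\ell))$, and hence $g^+(\ell')\le\kappa(\eta)g^+(\ell)$.*

*(c) There are multiples $a\le 0\le b$ of η, of absolute value at most $L+\eta$, with the following property. If $\ell$ is farther than $2\eta$ from both, then $|g(\ell)|\ge1-\kappa(\eta)$, and $g(\ell)>0$ exactly when $a<\ell<b$.*

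**Proof.** (a) Asking one question gives the lower bound, and the upper bound is immediate. By (1), asking $k$ questions gives $U\le k+2^L\rho^k$.

(b) For a fixed test, including its final decisions, $C+\lambda E$ is affine in the prior. So on each side of 0, $1+g$ is a convex function of Err. By (a) it is nonnegative and tends to 0 with Err. Therefore $(1+g)/\mathrm{Err}$ is nondecreasing in Err. It remains to note that $\mathrm{Err}(\ell')\le\kappa(\eta)\mathrm{Err}(\ell)$.

(c) Let $b^*=\sup\{\ell\ge0:g(\ell)>0\}$, or 0 if this set is empty. By (a), $b^*\le L$. By (b), $1+g\le\kappa(\eta)$ beyond $b^*+\eta$, and $1+g\ge1/\kappa(\eta)$ on $[0,b^*-\eta)$. Let $b$ be the multiple of η nearest to $b^*$, and define $a$ symmetrically. ◀

## 3 Optimal Strategies Are Bounded

▶ **Theorem 5.** *Assume that the error rates are non-resonant. For every selectivity, and for either class $\mathcal S$, we have $D(\tau)<\infty$ for Lebesgue-almost every τ.*

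### 3.1 Strategies That Follow an SPRT

By non-resonance, we can fix a finite integer $q\le P$ with $4^{1/q}\rho<1$. We then fix $\eta>0$ so that distinct points whose log-odds differ by at most $4\eta$ have depths differing by at least $q$. This is possible because, for each depth difference below $q$, the differences of log-odds lie in an arithmetic progression of step $\alpha+\beta$ and vanish only for identical points.

We call $(a,b)$ from Lemma 4(c) *the pair of* λ. A strategy *follows* $(a,b)$ *at depth* $t$ if each reachable point of depth $t$, with $\ell$ farther than $2\eta$ from $a$ and $b$, is continuing exactly when $a<\ell<b$.

By the choice of η, once the earlier decisions are fixed,
$$\text{there are at most }4^{k/q+1}\text{ ways to follow a given pair at }k\text{ consecutive depths.} \tag{5}$$

### 3.2 From the Cost Curve to the Grid

Let σ be optimal for some threshold, and let $E$ be its error. We call σ *$L$-regular* if $f(E)-f(E+u)\le2^Lu$ for all $u>0$.

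▶ **Lemma 6.** *If σ is $L$-regular and $L\ge1$, its reachable continuing points have $\mathrm{Err}\ge2^{-L}$. Hence all its reachable points have $|\ell|=O(L)$.*

**Proof.** Intersect σ with the ladder $\{\mathrm{Err}\ge2^{-L}\}$. If this affects the walk with probability $\mu>0$, it saves at least μ and adds an error smaller than $2^{-L}\mu$. This contradicts regularity. ◀

We say that $f$ is *$(\varepsilon,\lambda)$-flat at scale* $h$ around $E$ if
$$|f(E+u)-f(E)+\lambda u|\le\varepsilon\lambda h\qquad\text{for all }|u|\le h.$$
It is *ε-flat* if this holds for some $\lambda>0$.

Reversing the decision at a reachable point $v$ changes the error by at most
$$h(v)=M(v)\,\mathrm{Err}(v).$$
The next lemma says that flatness at these scales determines nearly all decisions.

▶ **Lemma 7.** *There is a constant $A$ such that the following holds for either class. Let σ be $L$-regular with $L\ge A$, and of depth greater than $t+AL^2$. Let $0<\lambda\le2^L$ and $\varepsilon=1/(AL^2)$. Suppose that $f$ is $(\varepsilon,\lambda)$-flat around $E(\sigma)$ at scale $h(v)$, for every reachable $v$ whose depth is within $AL^2$ of $t$. Then σ follows the pair of λ at depth $t$.*

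The proof is in Appendix A. Intuitively, flatness means that reversing one decision cannot noticeably reduce $C+\lambda E$. An unjustified continuation is then ruled out at once. An unjustified stop can only be explained by a worse stop shortly afterwards, which requires a still worse one, and so on. Since regrets are at most $2^L$, this cannot go on for long.

**Proof of Theorem 5.** By Lebesgue's theorem, the monotone function $f$ is differentiable almost everywhere. Let τ be a point of differentiability with $D(\tau)=\infty$. By Lemma 2, some optimal σ has infinite depth. Applying Lemma 3 for all $n$ gives $E(\sigma)=\tau$ and $\lambda:=-f'(\tau)\ge2$.

Since $f$ is nonnegative and differentiable at τ, the strategy σ is $L$-regular for some $L\ge A$ with $\lambda\le2^L$. Moreover, $f$ is $(1/(AL^2),\lambda)$-flat at all sufficiently small scales, and $h(v)\le\rho^{|v|}$ by (1). By Lemma 7, σ follows one pair $(a,b)$ at all depths beyond some $t_0$.

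There are countably many triples $(a,b,t_0)$, so we may fix one. By (5), the corresponding strategies have $O(4^{n/q})$ different behaviours below depth $n$. By (2), their errors are covered by intervals of total length $O(4^{n/q}\rho^n)$. This tends to 0. ◀

### 3.3 Limitations

▶ **Remark.** Exceptional thresholds exist. By (4), the ladder $\{g>0\}$ is optimal for its own error. By Lemma 4(a), for large λ it contains a strip around the origin that is wider than $\alpha+\beta$, so it has infinite depth. These are the thresholds covered by the classical theory.

Some condition on the rates is also needed.

▶ **Example 8.** Let $s=.5$ and $e_0=e_1=.4$. By continuity we can choose λ with $g(\pm2\beta)=0$. Consider the ladders that continue when $|y-x|\le1$, stop when $|y-x|\ge3$, and at each even depth make the same choice at both points with $|y-x|=2$. They all have zero regret.

From $|y-x|=1$, the walk is back there two steps later with probability .48 or .72, depending on the choice. The errors of these ladders thus form the attractor of two increasing affine maps with these ratios. The fixed points are $4/13$ and $8/35$, the errors of the two constant choices. As $.48+.72>1$, the attractor is the whole interval $[8/35,4/13]$.

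For τ in this interval, every optimal strategy therefore has zero regret by (4). It continues whenever $|y-x|\le1$, so $D(\tau)=\infty$.

## 4 How Much Budget Do Ladders Use?

▶ **Theorem 9.** *Assume that the error rates are non-resonant, and let $\mathcal S$ be the class of ladders. There are $c_1,c_2>0$, depending only on $e_0,e_1,s$, such that for all $n$ the set $\{\tau:D(\tau)>n\}$ has measure at most $c_1\exp(-c_2n^{1/12})$.*

We need two more ingredients, both proved in Appendix A. The first matches depths with scales. Write $\mu_t=\Pr(T\ge t)$.

▶ **Lemma 10.** *In an $L$-regular ladder with $L\ge1$, every reachable point of depth $t$ has $M(v)\ge2^{-O(L)}\mu_t$. If $k\ge1$ and $t+k$ does not exceed the depth of the ladder, then*
$$2^{-O(L+k)}\le\mu_{t+k}/\mu_t\le2^L\rho^{k-1}.$$

The second replaces Lebesgue's theorem.

▶ **Lemma 11.** *Let $F:\mathbb R\to[0,H]$ be nonincreasing, with $H,L\ge1$, $0<\varepsilon<1/2$ and $k=\lceil\log_2(24/\varepsilon)\rceil$. For all $\tau\in[0,1]$ outside a set of measure $O(kH2^{-L})$, the following hold.*

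*(i) $F(\tau)-F(\tau+u)\le2^{L-1}u$ for all $u>0$.*

*(ii) If $0<d\le1$, $E\le\tau\le E+d$ and $F(E)-F(E+d)\ge d$, then $F$ is ε-flat around $E$ at all but $O(k(L+k)/\varepsilon^2)$ of the scales $2^{-j}\in[2d,1/8]$.*

**Proof of Theorem 9.** Let $L$ be a large integer. Put $N=L^{12}$, $\varepsilon_0=L^{-4}/\log L$ and $n=BN$, where $B$ is a large integer constant. It suffices to bound the measure of $\{D>n\}$ by $L^{O(1)}2^{-L}$.

Apply Lemma 11 with $\varepsilon_0$ to $F(u)=f(\max(u,2^{-L}))$, for which $H=O(L)$. Discard the exceptional set and the thresholds below $3\cdot2^{-L}$. Let τ be a remaining threshold with an optimal ladder σ of depth greater than $n$. Note that $\tau<1/2$, since otherwise no question is needed.

By Lemma 3, $E(\sigma)\ge2\cdot2^{-L}$, so $F$ and $f$ agree around $E(\sigma)$ at scales up to $2^{-L}$. Since $E(\sigma)\le\tau$ and $f(E(\sigma))=f(\tau)$, the bound (i) also holds at $E(\sigma)$. Thus σ is $L$-regular, and any slope witnessing $\varepsilon_0$-flatness is at most $2^L$. By (ii) and Lemma 3, only $O(L^9\log^3L)$ dyadic scales in $[2\rho^n,2^{-L}]$ fail to be $\varepsilon_0$-flat. Call these scales *rough*.

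*Most blocks are good.* Split the depths below $N$ into blocks of length $L$, and consider the block starting at $t$. By Lemmas 6 and 10, the scales $h(v)$ that Lemma 7 needs for this block lie within a factor $2^{O(L^2)}$ of $\mu_t$. Call this interval of scales, rounded outwards to powers of 2, the *range* of the block. As $\mu_t\ge2^{-O(N)}$, all ranges lie above $2\rho^n$ if $B$ is large enough.

A block is *good* if its range lies below $2^{-L}$ and contains no rough scale. By the upper bound in Lemma 10, only $O(L)$ ranges reach above $2^{-L}$, and each scale belongs to $O(L)$ ranges. So all but $O(L^{10}\log^3L)$ of the $L^{11}$ blocks are good.

*Each good block follows one pair.* Suppose $f$ is $\varepsilon_0$-flat at scales $h$ and $h/2$. Evaluating at $u=h/2$ shows that the two slopes have ratio $1+O(\varepsilon_0)$. A range contains $O(L^2)$ dyadic scales. Hence $f$ is $(O(L^2\varepsilon_0),\lambda)$-flat throughout the range of a good block, for a single $\lambda\le2^L$. As $L^2\varepsilon_0=o(L^{-2})$, Lemma 7 shows that σ follows the pair of λ throughout the block.

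*Counting.* We now describe σ below depth $N$. One bit per block says whether it is good. A good block needs $O(\log L)$ bits for its pair and, by (5), $2L/q+O(1)$ further bits. In the other blocks, each depth needs $O(\log L)$ bits, since the continuing points form an interval and only $O(L)$ points can be reachable.

The total is $2N/q+o(N)$ bits. By (2) and Lemma 3, the description determines τ up to $2\rho^N$. The remaining thresholds therefore have measure at most $(4^{1/q}\rho)^N2^{o(N)}=2^{-\Omega(N)}$. ◀

## 5 Computing Strategies Without a Budget

Finding the same optimum for several consecutive budgets does not show that it is final. We obtain a certificate by relaxing the threshold slightly. In Algorithm 1, $m$ may be infinite.

**Algorithm 1:** `deepen`$(e_0,e_1,\tau,m,s)$

```
1  for n = 0, 1, ..., m
2      σ_n ← a cheapest strategy in S with depth ≤ n
              and error ≤ τ + E(Rect_n)
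3      if E(σ_n) ≤ τ, return σ_n
4  solve the instance with budget m by enumeration
```

▶ **Proposition 12.** *A strategy returned in line 3 is optimal for an unlimited budget, hence for budget $m$. If $D(\tau)<\infty$, the number of iterations is bounded independently of $m$.*

*For ladders and non-resonant rates, and $0<\delta<1/2$, the algorithm uses $2^{O(\log^{12}(1/\delta))}$ arithmetic operations for all τ outside a set of measure δ, whatever the value of $m$.*

**Proof.** If σ is optimal for τ, then $\sigma\cap\mathrm{Rect}_n$ is a candidate in line 2. So $C(\sigma_n)\le f(\tau)$, which proves the first claim. The second follows by applying Lemma 2 to $(\sigma_n)$.

For the third, suppose that iteration $n$ fails. Let $\tau'=\tau+E(\mathrm{Rect}_n)$ and $k=\lfloor cn\rfloor$, for a small constant $c>0$. By Theorem 9, the thresholds with $D(\tau')>k$ have measure $\exp(-\Omega(n^{1/12}))$.

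For any other threshold, $\sigma_n$ is optimal for $\tau'$, so it has depth at most $k$. Its error is within $\rho^n$ of τ. There are $2^{O(k)}$ ladders of depth at most $k$, so these thresholds have measure $2^{O(k)}\rho^n=2^{-\Omega(n)}$.

Finally, enumerating ladders as in [6, Section 4.1] performs iteration $n$ with $2^{O(n)}$ operations. Line 4 costs $2^{O(m)}$ and is reached only if all iterations up to $m$ fail. ◀

## 6 Conclusion and Related Work

For non-resonant rates and almost every threshold, the best deterministic strategy has a deadline of its own. This gives a reason for the unused budget that [6] observed with `ladder`. It does not explain the proportion measured there, or the behaviour of the `shrink` heuristic.

The model is due to Parameswaran et al. [13]. Groz et al. [6] characterize probabilistic optima by transferring stopping probability between points according to their Cost/Error ratios. Our single reversals serve a similar purpose, with the derivative of $f$ taking the place of randomization. Kalman and Moscovich [9] compute probabilistic optima for a related finite-horizon problem.

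The optimality of the SPRT and the Bayesian machinery of Section 2.3 are classical [2, 14]. Anderson and Friedman [1] drew attention to the limits of this optimality, and Wijsman [15] studied the error probabilities attained by SPRTs with randomized boundaries. For symmetric rates, Pabbaraju, Valiant and Verma [12] prove the optimality of the SPRT by modifying strategies on the grid, and Boyarskaya and Ipeirotis [3] analyze its discrete set of operating points. Li et al. [11] show that optimal truncated Bayesian tests tend to the untruncated one as the budget grows.

Optimal tests with a deadline also arise in the Kiefer–Weiss problem [10], where the cost is measured under a third, intermediate distribution. In our setting the deadline comes from determinism alone. We know of no earlier result describing the deterministic optimum at a typical threshold. Lemma 11 is an instance of quantitative differentiation in the spirit of [5, 7]. Its proof uses Kakutani's square-root device [8] and the standard shift of a dyadic grid by one third.

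Several questions remain open. We have not optimized the exponent $1/12$, and we do not know whether the true decay is exponential. We prove no rate for unrestricted strategies, and we do not claim that the constant $1/4$ defining resonance is best possible. Strategies that remember the order of the answers are not covered.

## Appendix A

### Flatness determines the decisions (Lemma 7)

**Proof.** The implicit constants below do not depend on $A$, which we choose last. We argue for accepting points, the rejecting case being symmetric. Reachability always refers to σ.

If $\mathcal S$ is the class of all strategies, we first make each unreachable point continuing exactly when $g>0$. Unreachable points then have zero regret, and by Lemma 4(a) the continuing ones have $\mathrm{Err}\ge2^{-L}$.

*Reversing one decision.* For a reachable $v$, let $R(v)\ge0$ be the expected regret collected after $v$ by a walk that continues at $v$ and then obeys σ. By (3) and (4), continuing at $v$ rather than stopping adds $M(v)(R(v)-g(v))$ to $C+\lambda E$.

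Call $v$ *reversible* if reversing its decision gives a member of $\mathcal S$, up to unreachable points. The new cost is then at least $f$ of the new error, while $C(\sigma)=f(E(\sigma))$. Flatness at scale $h(v)$ therefore gives
$$\begin{aligned} g(v)&\ge R(v)-\varepsilon\lambda\,\mathrm{Err}(v)&&\text{if }v\text{ is continuing},\\ g(v)&\le R(v)+\varepsilon\lambda\,\mathrm{Err}(v)&&\text{if }v\text{ is terminating}.\end{aligned} \tag{6}$$

*Finding reversible points.* Let $v$ be reachable, of depth between $t$ and $t+AL^2/2$. We find a reachable reversible point $v'$ with the same decision, at least the same regret, and depth within $O(L)$ of $|v|$. In the class of all strategies, take $v'=v$. For ladders there are two cases.

If $v$ is continuing, let $v'$ maximize $\ell$ among the reachable continuing points in the upper left quadrant of $v$. Removing the upper left quadrant of $v'$ leaves a ladder, and changes no reachable decision except that of $v'$.

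If $v=(x,y)$ is terminating, it cannot be reached from the left. So $(x,y-1)$ is reachable and continuing, and $w=(x+1,y-1)$ is reachable. We claim that $w$ is continuing. If it were terminating and accepting, $(x,y-1)$ would be terminating. If it were terminating and rejecting, every point of depth $|v|$ would be terminating, contrary to the assumed depth of σ.

Hence $(x+1,y)$ is reachable. We move there if it is terminating and accepting, and repeat. The final point $v'$ is reversible, since neither its lower nor its right neighbour is both terminating and accepting. Its right neighbour is reachable. So the only unreachable point that a walk continued from $v'$ can visit is its upper neighbour, which is terminating and has regret at most that of $v'$.

In both cases, Lemma 4(b) compares the regrets of $v$ and $v'$, and Lemma 6 bounds the change in depth.

*Continuing points.* When $g<0$, we have $\lambda\,\mathrm{Err}=U=O(L)$. Applying (6) to $v'$ shows that every reachable continuing point of depth between $t$ and $t+AL^2/2$ has regret $O(\varepsilon L)$.

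*Terminating points.* Choose $K=O(L)$ exceeding the changes of depth above, with $2^{2L}\rho^K/(1-\rho)\le2^{-L}$. Let $r(i)$ be the largest regret of a reachable terminating point of depth in $[t,i]$, or 0 if there is none.

Suppose that $r(i)>0$ and $i+2K\le t+AL^2/2$. Take a point attaining $r(i)$ and its reversible point $v'$. Then $t\le|v'|\le i+K$ and $r(i)\le g(v')\le r(i+2K)$. We bound $R(v')$ in three parts.

- Every regret is at most $2^L$, and the walk continues only at points with $\mathrm{Err}\ge2^{-L}$. By (1), points more than $K$ steps after $v'$ contribute at most $2^{-L}$.
- Continuing points within $K$ steps contribute $O(\varepsilon L^2)$.
- A terminating point within $K$ steps has regret at most $r(i+2K)$.

The last bound improves with constant probability. At $v'$, the event $V=1$ has probability at least $1/2$, and given this event the log-odds form a random walk with positive drift. So, with probability bounded below by a positive constant, the walk first steps up and never again falls below $\ell(v')+\beta$. By Lemma 4(b), its final regret is then at most $\kappa(\beta)g(v')$.

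Thus, for a constant $c>0$,
$$R(v')\le(1-2c)\,r(i+2K)+O(\varepsilon L^2+2^{-L}).$$
Insert this into (6), using $\lambda\,\mathrm{Err}(v')=g(v')+O(L)$. For $A$ large enough that $\varepsilon\le c$, we obtain
$$r(i)\le(1-c)\,r(i+2K)+O(\varepsilon L^2+2^{-L}).$$

Since $r\le2^L$, iterating $O(L)$ times gives $r(t)=O(\varepsilon L^2+2^{-L})$. The iteration uses depths up to $t+O(L^2)$, which is allowed when $A$ is large.

Every reachable point of depth $t$ therefore has regret $O(1/A+2^{-A})$. For large $A$ this is below $1-\kappa(\eta)$, and Lemma 4(c) completes the proof. ◀

### Depths and scales (Lemma 10)

**Proof.** Each step of the walk has conditional probability at least $p=\min(e_0,e_1)$. Let $v=(x,y)$ be reachable, of depth $t$, and fix a path π of σ leading to it. By Lemma 6, there is $k_0=O(L)$ such that every reachable point of depth $t-k_0$ is coordinatewise at most $v$. Indeed, otherwise their log-odds would differ by at least $k_0\min(\alpha,\beta)$. If $t<k_0$, we simply have $M(v)\ge p^{k_0}$.

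Otherwise take any walk with $T\ge t$, and let $u$ be its point at depth $t-k_0$. From $u$, follow this walk until it first meets column $x$ or row $y$, and then go straight to $v$. Each point of the straight part before $v$ lies between the points of π and of the walk at the same depth, so it is continuing. Thus σ allows a path from every such $u$ to $v$, and $M(v)\ge p^{k_0}\mu_t$.

For the lower bound on $\mu_{t+k}$, apply this to the point of depth $t$ on a path that reaches depth $t+k$. The upper bound follows from (1) and Lemma 6. ◀

### Few rough scales (Lemma 11)

**Proof.** Part (i) is the weak-type Hardy–Littlewood maximal inequality: the points from which some chord of $F$ has slope steeper than $z$ have measure $O(H/z)$.

For (ii), let $\nu(I)=F(\inf I)-F(\sup I)$ and $\gamma=\varepsilon/24$. We use the dyadic grid and its translate by $1/3$, each restricted to its unit intervals meeting $[-1,2]$. Intervals of generation $j$ have length $2^{-j}$.

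Split a grid interval $I$ with $\nu(I)>0$ into $2^k$ equal parts, carrying proportions $p_i$ of $\nu(I)$. Call $I$ *uneven* if $\sum_i|p_i-2^{-k}|>\gamma$. In that case the Cauchy–Schwarz inequality gives
$$\sum_i\sqrt{p_i2^{-k}}\le1-\gamma^2/8. \tag{7}$$
The left side is always at most 1. If $I$ is not uneven, put $\lambda=\nu(I)/|I|$. Approximating a subinterval from inside and outside by unions of parts gives
$$|F(w)-F(u)+\lambda(w-u)|\le3\gamma\lambda|I|\qquad(u,w\in I). \tag{8}$$

Fix a grid and a residue modulo $k$, and let $j$ run through the generations with that residue. Let $I_j(u)$ be the interval containing $u$, and let $B_j(u)$ count the uneven intervals containing $u$ in the earlier generations with that residue. By (7),
$$Y_j(u)=\sqrt{2^j\nu(I_j(u))}\ \exp\big(\gamma^2B_j(u)/8\big)$$
is a nonnegative supermartingale for Lebesgue measure, with initial integral $O(\sqrt H)$.

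The intervals on which it first exceeds $2^L$ thus have total length $O(\sqrt H\,2^{-L})$. Triple each of them about its centre, and discard their union over both grids and all residues. The discarded set has measure $O(kH2^{-L})$.

Now let τ be a remaining point, take $E,d$ as in (ii), and choose $J$ with $d\le2^{-J}<2d$. The endpoints of generation $J$ in the two grids cut $[E,E+d]$ into at most three pieces. One piece has $\nu\ge d/3$. Let $u$ be an interior point of it.

In both grids, $2^j\nu(I_j(u))\ge2^{-k}/6$ for the generations $J-k<j\le J$. Also $Y_j(u)\le2^L$ for all $j\le J$, since $|\tau-u|\le2^{-J}$ and τ was not discarded. Summing over grids and residues, $u$ lies in only $O(k(L+k)/\varepsilon^2)$ uneven intervals of generation at most $J$.

Finally, consider a scale $h=2^{-j-3}\in[2d,1/8]$. The interval $[E-h,E+h]$ contains $u$ and has length $2^{-j}/4$. Endpoints of generation $j$ from different grids are at least $2^{-j}/3$ apart, so this interval lies inside $I_j(u)$ for one of the grids. Unless that $I_j(u)$ is uneven, (8) shows that $F$ is $24\gamma$-flat, that is ε-flat, at scale $h$. ◀
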